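# Robustness and Round Complexity in Personalized Federated Learning: Optimal Rates for the Fed+ Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal non-convex convergence rate for the robust, personalized federated objective of Fed+ (Kundu et al., 2020). Suppose that $K$ of $N$ parties are sampled per round, the losses are $L$-smooth, the initial gap is $\Delta$, and the slowest party affords $E$ gradient steps per participation on average. For a penalty constant $\sigma\le cL$, the minimax squared gradient norm after a large number $T$ of rounds is of order

$$\Big(\sigma+\frac{\sigma\sqrt{N\min\{N,\chi\}}}{K}+\frac{NL}{KE}\Big)\frac{\Delta}{T}.$$

Here $\chi$ is the condition number of the smoothed regularizer, which is $1$ for the mean and $\infty$ for the geometric and coordinate-wise medians. For both medians, Fed+ with a suitable output rule attains this rate. For smaller $\chi$, a new variant attains it. The lower bound covers all randomized first-order algorithms, with messages of any size. For convex losses, we also prove the $\mathcal O(1/t)$ rate of Fed+ without full participation or compact level sets.

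## 1 Introduction

In federated learning (McMahan et al., 2017), parties train models through a server while keeping their data private. Federations often contain outliers and stragglers, and only a few parties are available in any round. Kundu et al. (2020) designed Fed+ for this setting. Each party keeps a personal model, and a convex regularizer ties these models to an aggregate such as their mean or median.

The main theorem of that work states that the expected squared gradients tend to zero when parties are sampled uniformly. It gives a rate only for convex losses, full participation and a compact level set. Its proof also yields a non-convex bound of order $(N/K)(L+\sigma)\Delta/T$. This bound does not improve with more local steps, and it is the same for every aggregation rule.

We show that the optimal rate depends on both. The effect of the aggregation rule is measured by a single condition number. Passing from the mean to a median can multiply the necessary number of rounds by a factor of order $\sqrt N$.

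Our contributions are (i) rates for Fed+ that improve linearly with the number of local steps, up to about $L/\sigma$ steps, for convex and non-convex losses; (ii) a variant, Catch-up Fed+, with a better guarantee when $\chi\ll N$; and (iii) a lower bound matching the non-convex rates for every $\chi\in[1,\infty]$, without logarithmic factors. No bound on data heterogeneity is assumed.

## 2 Related Work

Hanzely et al. (2020) gave optimal methods for personalization with strongly convex losses and a quadratic penalty. T. Dinh et al. (2020) treated non-convex losses with a quadratic penalty larger than $2L$, which makes the local problems strongly convex. We study small penalties, for which the local problems remain non-convex. Pillutla et al. (2022) and Chen et al. (2023) analyzed non-convex partial personalization. The stationarity measure of Chen et al. discounts the personal gradients by $K/N$, so the factor $N/K$ returns when they are counted in full. Lee and Wright (2020) analyzed inexact randomized block descent, using a level-set radius in the convex case.

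For a single shared model, Fang et al. (2018) obtained a $\sqrt N$ dependence by recursive variance reduction. Li et al. (2021) removed the need for full passes, and we use their ZeroSARAH estimator. Our analysis of the sampled aggregation step uses the replace-one argument of Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2010). Sending missed updates to a returning party is a familiar device (Sattler et al., 2020). Our convex proof uses the weighted telescoping of gradient sliding (Lan, 2016).

Carmon et al. (2020) proved non-convex lower bounds with chain functions, and Arjevani and Shamir (2015) divided the odd and even links of a chain between machines. Peng et al. (2026) proved the $\sqrt N$ lower bound for individually smooth finite sums by hiding sign vectors in the blocks of a chain. Our chains are of this type, and our middle term at $\chi=1$ is the counterpart of their bound. What distinguishes the present work is the dependence on the aggregation rule, which these results do not address.

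## 3 Illustration of the Cost of Robust Aggregation

The following picture is informal; the Appendix makes it precise. Place two parties near the origin, and split the others into two equal groups far away in opposite directions. Under the mean, every party has influence $1/N$, so a random sample can track the aggregate. Under a median, the pulls of the distant groups cancel, and the two central parties determine the aggregate. If their losses force them to exchange information many times, each exchange waits about $N/K$ rounds. For intermediate $\chi$, about $N/\chi$ parties can control the aggregate in this way.

## 4 The Framework

### 4.1 Problem Formulation

We write $|\cdot|$ for the Euclidean norm and use a bar for averages over parties. For $W=(w_1,\dots,w_N)$ with $w_k\in\mathbb R^d$, let $\|W\|^2=\frac1N\sum_k|w_k|^2$, with the corresponding inner product. The letters $c,C$ denote positive universal constants that may change from line to line.

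Given a proper closed convex regularizer $\Psi\ge0$ and a penalty $\sigma>0$, define

$$\psi(v)=\min_\theta\Big[\Psi(\theta)+\frac\sigma2|v-\theta|^2\Big],\qquad H(W,z)=\frac1N\sum_k\big[f_k(w_k)+\psi(w_k-z)\big].$$

The function $\psi$ is convex and $\sigma$-smooth. The Fed+ objective is $F(W)=\min_zH(W,z)$. As in Fed+, this minimum is assumed to be attained, and the aggregate $\mathcal A(W)$ denotes the minimizer of least norm. Put $Y_k(W)=\nabla\psi(w_k-\mathcal A(W))$, so that $\sum_kY_k(W)=0$. We measure stationarity by

$$\mathcal G(W)=\|\nabla F(W)\|^2=\frac1N\sum_k|\nabla f_k(w_k)+Y_k(W)|^2 .$$

This is the quantity in Theorem 1 of Kundu et al., divided by $N$.

**Assumption 1.** Each $\nabla f_k$ is $L$-Lipschitz. The starting point $W^0$ is known to the server and satisfies $F(W^0)-\inf F\le\Delta$. The function $\psi$ is $m$-strongly convex with $m=\sigma/\chi$, where $\chi\in[1,\infty]$.

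Every $\Psi$ satisfies the last condition with $\chi=\infty$.

In each of $T$ rounds, a uniformly random set of $K$ parties is drawn independently of the past. These parties receive a message, query values and gradients of their own losses, and reply. In a closing step, every party receives a last message, computes, and outputs its model without replying.

Let $p=K/N$. Party $k$ has a speed $E_k\in\mathbb N$, and $E=\min_kE_k$. An algorithm is *admissible* if party $k$ makes at most $2pE_kT$ queries in expectation. This is twice the cost of $E_k$ steps per participation.

### 4.2 Robust Aggregation

The upper bounds hold for every $\psi$ satisfying Assumption 1. The lower bound holds separately for each of the following choices, with any $\delta>0$.

| Aggregation | $\Psi(\theta)$ | $\chi$ |
|---|---|---|
| Mean | $0$ at the origin, $+\infty$ elsewhere | $1$ |
| Elastic net | $\sigma\delta\lvert\theta\rvert_1+\frac{\sigma}{2(\chi-1)}\lvert\theta\rvert^2$ | any value in $(1,\infty)$ |
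| Coordinate-wise median (FedCoMed+) | $\sigma\delta\lvert\theta\rvert_1$ | $\infty$ |
| Geometric median (FedGeoMed+) | $\sigma\delta\lvert\theta\rvert$ | $\infty$ |

*Table 1: Regularizers and their condition numbers. The FedAvg+ objective is the first row with $\sigma$ replaced by $\sigma\delta/(1+\delta)$.*

The first three rows form the *coordinate-wise family*, in which

$$\nabla\psi(v)_i=mv_i+(\sigma-m)\operatorname{clip}_\delta(v_i).$$

Here $\operatorname{clip}_\delta$ is the projection onto $[-\delta,\delta]$.

### 4.3 Progress at the Local Parties

Set $\Lambda=L+\sigma$ and $e_*=\lceil\Lambda/\sigma\rceil$. Given $w_k$ and a server point $z$, let $y_k=\nabla\psi(w_k-z)$. The Local-Solve routine of Fed+, with learning rate $1/L$, is gradient descent with step $1/\Lambda$ on

$$\phi_k(w)=f_k(w)+\langle y_k,w-w_k\rangle+\frac\sigma2|w-w_k|^2 .$$

Call its iterates $w_{k,0}=w_k,w_{k,1},\dots$. For an integer $1\le e\le e_*$, let $\hat w_k$ be an iterate with the smallest $|\nabla\phi_k|$ among $w_{k,0},\dots,w_{k,e-1}$. Define

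$$\pi_k=\frac1{2\Lambda}\sum_{i<e}|\nabla\phi_k(w_{k,i})|^2,\qquad X=H(W,z)-F(W).$$

Thus $\pi_k$ measures local progress and $X$ measures the aggregation error.

**Proposition 1.** *Under Assumption 1, the following hold.*

*(a) If the parties in a set $\mathcal S$ take at least $e$ steps and the others do not move, the result $W^+$ satisfies $F(W^+)\le F(W)+X-\frac1N\sum_{k\in\mathcal S}\pi_k$.*

*(b) $|w_{k,e}-w_k|^2\le4\pi_k/\sigma$ and $\|y-Y(W)\|^2\le2\sigma X$.*

*(c) $\mathcal G(\hat W)\le6(\sigma+\Lambda/e)\bar\pi+6\sigma X$.*

### 4.4 The Algorithms

**Fed+.** In round $t$, each sampled party takes $E_k$ local steps from $w_k^t$ with $z=\mathcal A(W^t)$. The other models do not change. We add only an output rule. Let $\hat W^t$ be the point of Section 4.3 for $(W^t,\mathcal A(W^t))$ and $e=\min\{E,e_*\}$. An index $\tau$ is drawn in advance, uniformly from $\{0,\dots,T-1\}$, and the parties compute $\hat W^\tau$ in the closing step. This is admissible when $pT\ge1$.

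**Catch-up Fed+.** This variant simulates full participation with an estimated aggregate. Its parameters are

$$e=e_*,\qquad b=\lceil50\sqrt{N\chi}\,\rceil,\qquad \beta=1-(1-1/N)^b,\qquad q=\Big\lceil\max\Big\{\frac bK,\frac{e}{2pE}\Big\}\Big\rceil .$$

It runs $S=\lfloor T/(2q)\rfloor$ stages of $2q$ rounds and produces server points $z^0,z^1,\dots$.

For every party, sampled or not, *define* $w_k^{s+1}$ as the result of $e$ local steps from $(w_k^s,z^s)$, and put $y_k^s=\nabla\psi(w_k^s-z^s)$. A party sampled in stage $s$ downloads the server points it has missed, performs the outstanding steps, and uploads $w_k^s$ and $w_k^{s+1}$.

In each round the server draws $K$ independent uniform labels from $\{1,\dots,N\}$ and maps the distinct labels into the sampled set by a uniformly random injection. The resulting $K$ party indices are independent and uniform. Hence $q$ rounds supply a *batch* of $b$ such indices.

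> **Algorithm 1: Catch-up Fed+**
>
> **Initialization:** $z^0=\mathcal A(W^0)$, $v^0=0$, and $\tilde y_k^0=y_k^0$ for all $k$.
>
> **Aggregator:** for $s=0,\dots,S-1$:
>
> 1. Collect a batch $I$ and set
> $$z^{s+1}=\arg\min_z\frac1b\sum_{k\in I}\big[\psi(w_k^{s+1}-z)+\langle y_k^s-v^s,z\rangle\big].$$
> 2. Collect a fresh batch $I'$ and set
> $$v^{s+1}=(1-\beta)v^s+\frac\beta N\sum_k\tilde y_k^s+\frac1b\sum_{k\in I'}\big[y_k^{s+1}-(1-\beta)y_k^s-\beta\tilde y_k^s\big].$$
> 3. Set $\tilde y_k^{s+1}=y_k^{s+1}$ for $k\in I'$, and $\tilde y_k^{s+1}=\tilde y_k^s$ otherwise.
>
> **Output:** the point $\hat W^\tau$ for $(W^\tau,z^\tau)$, with $\tau$ drawn in advance uniformly from $\{0,\dots,S-1\}$.

Each party computes at most $eS\le pET$ gradients in total, so the algorithm is admissible. Its work and download in a single participation depend on how long it has been absent.

### 4.5 Convergence Analysis

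**Theorem 1.** *Under Assumption 1, Fed+ satisfies*

$$\sum_{t=0}^\infty\mathbb E\,\mathcal G(\hat W^t)\le\frac{6N}K\Big(2\sigma+\frac LE\Big)\Delta .$$

*In particular, $\mathbb E\,\mathcal G(\hat W^\tau)$ is at most the right side divided by $T$. The step counts may vary arbitrarily over time, provided that they are at least $E$.*

One may always take $E=1$ in this statement. Then $\hat W^t=W^t$, which recovers the limit proved by Kundu et al.

**Theorem 2.** *Under Assumption 1, if $b\le N$ and $T\ge2q$, Catch-up Fed+ satisfies*

$$\mathbb E\,\mathcal G(\hat W^\tau)\le120\Big(\sigma+\frac{51\sigma\sqrt{N\chi}}K+\frac{N(L+\sigma)}{KE}\Big)\frac\Delta T .$$

The next result strengthens the convex part of the theorem of Kundu et al. We do not claim that it is optimal among all algorithms.

**Proposition 2.** *Under Assumption 1, let the $f_k$ be convex and let $W^*$ minimize $F$. Then Fed+ with fixed step counts $E_k$ satisfies*

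$$\mathbb EF(W^t)-F(W^*)\le\frac1{1+pt}\Big[\Delta+\frac1{2N}\sum_k\Big(\sigma+\frac L{E_k}\Big)|w_k^0-w_k^*|^2\Big].$$

### 4.6 Optimality of the Rates

Define

$$\mathcal R=\Big(\sigma+\frac{\sigma\sqrt{N\min\{N,\chi\}}}K+\frac{NL}{KE}\Big)\frac\Delta T .$$

**Theorem 3.** *There are universal constants $c_0,c,C>0$ with the following property. Fix a regularizer from Table 1. Let $N\ge2$, $\sigma\le c_0L$, and $pT\ge CN^3(1+\Delta/(\sigma\delta^2))$. Then there is a dimension $d$ in which every admissible randomized algorithm has an instance satisfying Assumption 1 on which its output $W$ obeys $\mathbb E\,\mathcal G(W)\ge c\,\mathcal R$.*

**Corollary 1.** *For $N\ge2$, $\sigma\le c_0L$ and all sufficiently large $T$, the dimension-free minimax value of $\mathbb E\,\mathcal G$ is $\Theta(\mathcal R)$ for each regularizer in Table 1. Catch-up Fed+ attains it when $b\le N$. Fed+ attains it otherwise, in particular for both medians.*

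The worst case ranges over losses and starting points. For $\chi>4$, our hard instances may start the outlier parties at their own distant models. We do not prove the middle term in that range under the extra requirement that all parties start from one common model.

## 5 Conclusion

The condition number of the smoothed regularizer determines how much party sampling slows non-convex personalized training. As it grows from $1$ to $N$, the sampling term grows from $\sqrt N/K$ to $N/K$, after which Fed+ is optimal up to a constant. Natural extensions include stochastic gradients, a hard limit on the work per participation in the catch-up variant, and lower bounds from a common starting model.

# Appendix

## A.1 Proof of Proposition 1

The function $G(W)=\min_z\frac1N\sum_k\psi(w_k-z)$ is convex. Using $z=\mathcal A(W)$ as a trial point gives

$$G(W')\le G(W)+\langle Y(W),W'-W\rangle+\frac\sigma2\|W'-W\|^2 .$$

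Hence $G$ is $\sigma$-smooth with gradient $Y$. By cocoercivity, the map $W\mapsto\sigma W-Y(W)$ is also $\sigma$-Lipschitz.

(a) Each local step lowers $\phi_k$ by at least $|\nabla\phi_k|^2/(2\Lambda)$. The claim follows because smoothness of $\psi$ gives

$$F(W^+)\le H(W^+,z)\le H(W,z)+\frac1N\sum_k[\phi_k(w_k^+)-\phi_k(w_k)].\tag{1}$$

(b) For $i\le e$, the Cauchy–Schwarz inequality gives

$$|w_{k,i}-w_k|^2\le2i\pi_k/\Lambda,\tag{2}$$

and $e\le2\Lambda/\sigma$. Since $\sum_kY_k=0$, the number $X$ is the average Bregman divergence of $\psi$ between $w_k-z$ and $w_k-\mathcal A(W)$. The $k$-th divergence is at least $|y_k-Y_k(W)|^2/(2\sigma)$.

(c) We have

$$\nabla F(\hat W)=\big(\nabla\phi_k(\hat w_k)\big)_k-\big[\sigma(\hat W-W)-Y(\hat W)+Y(W)\big]+\big[Y(W)-y\big].$$

The squared norms of the three terms are at most $2\Lambda\bar\pi/e$, $2\sigma\bar\pi$ and $2\sigma X$. The second bound uses (2) with $i\le e-1\le\Lambda/\sigma$. The squared norm of the sum is at most three times the total. ∎

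## A.2 Proof of Theorem 1

For Fed+ we have $X=0$, and the numbers $\pi_k^t$ are determined before round $t$ is sampled. Proposition 1(a) therefore gives $\mathbb EF(W^{t+1})\le\mathbb EF(W^t)-p\,\mathbb E\bar\pi^t$. Thus $\sum_t\mathbb E\bar\pi^t\le\Delta/p$. Now apply Proposition 1(c) with $\Lambda/e\le\max\{\sigma,\Lambda/E\}\le\sigma+L/E$. ∎

## A.3 Proof of Theorem 2

Let $X_s=H(W^s,z^s)-F(W^s)$ and $\xi^s=v^s-\bar y^s$, so that $X_0=0$ and $\xi^0=0$. Define

$$D_s=\mathbb E\|y^{s+1}-y^s\|^2,\qquad\mathcal D=\sum_{s<S}D_s,\qquad\mathcal X=\sum_{s\le S}\mathbb EX_s,\qquad\Pi=\sum_{s<S}\mathbb E\bar\pi^s .$$

These are finite because there are finitely many possible batches. Insert $Y(W^{s+1})$ and $Y(W^s)$ between $y^{s+1}$ and $y^s$. Proposition 1(b) and the Lipschitz continuity of $Y$ give $D_s\le\sigma\,\mathbb E[6X_{s+1}+12\bar\pi^s+6X_s]$. Hence

$$\mathcal D\le12\sigma(\Pi+\mathcal X).\tag{3}$$

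**The estimator.** Put $M_s=\mathbb E\|y^s-\tilde y^s\|^2$. Each party belongs to $I'$ with probability $\beta$, independently of $y^{s+1}$ and $\tilde y^s$. By Young's inequality,

$$M_{s+1}\le(1-\beta)\big[(1+\beta/2)M_s+(1+2/\beta)D_s\big]\le(1-\beta/2)M_s+2D_s/\beta .$$

Since $M_0=0$, we get $\sum_{s<S}M_s\le4\mathcal D/\beta^2$.

The vector $\xi^{s+1}-(1-\beta)\xi^s$ is the centered average over $I'$ of $(y_k^{s+1}-y_k^s)+\beta(y_k^s-\tilde y_k^s)$. Therefore

$$\mathbb E|\xi^{s+1}|^2\le(1-\beta)\mathbb E|\xi^s|^2+\frac2b(D_s+\beta^2M_s).$$

Since $b\le N$, we have $\beta\ge1-\exp(-b/N)\ge b/(2N)$. Summing gives

$$\sum_{s<S}\mathbb E|\xi^s|^2\le\frac{10\mathcal D}{\beta b}\le\frac{20N}{b^2}\mathcal D.\tag{4}$$

**The aggregation step.** Condition on the history before $I$ is drawn, which fixes $W^{s+1}$. Let $Q_k(z)$ be the summand in step 1, let $Q_I$ be its batch average, and write $z=z^{s+1}$. Replace the first index $i$ of $I$ by an independent uniform index $j$, and call the new minimizer $z'$. Set

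$$\Xi=Q_j(z)-Q_j(z')+Q_i(z')-Q_i(z).$$

Strong convexity of the two batch objectives gives the first inequality below, and convexity of $Q_i,Q_j$ gives the second:

$$mb|z-z'|^2\le\Xi\le\big(|\nabla Q_j(z)|+|\nabla Q_i(z')|\big)|z-z'| .$$

Thus $\Xi\le(|\nabla Q_j(z)|+|\nabla Q_i(z')|)^2/(mb)$.

By symmetry, $\mathbb E\Xi=2\,\mathbb E[\bar Q(z)-Q_I(z)]$. For the fixed point $z^\circ=\mathcal A(W^{s+1})$ we have $\mathbb EQ_I(z)\le\mathbb EQ_I(z^\circ)=\bar Q(z^\circ)$. Since $\nabla Q_j(z)=y_j^s-y_j^{s+1}-v^s$, it follows that

$$\mathbb E\bar Q(z)-\bar Q(z^\circ)\le\frac2{mb}\mathbb E|\nabla Q_j(z)|^2\le\frac4{mb}\big(\mathbb E\|y^{s+1}-y^s\|^2+|v^s|^2\big).$$

On the other hand, $X_{s+1}\ge\frac m2|z-z^\circ|^2$, so

$$\bar Q(z)-\bar Q(z^\circ)=X_{s+1}-\langle\xi^s,z-z^\circ\rangle\ge\tfrac12X_{s+1}-|\xi^s|^2/m .$$

Proposition 1(b) and $\sum_kY_k=0$ give $|v^s|^2\le2|\xi^s|^2+4\sigma X_s$. Taking full expectations and using $b\ge16$, we obtain

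$$\sigma\,\mathbb EX_{s+1}\le3\chi\,\mathbb E|\xi^s|^2+\frac{8\chi}b\big(D_s+4\sigma\,\mathbb EX_s\big).\tag{5}$$

**Combining the bounds.** We have $\chi/b\le N\chi/b^2\le1/2500$. Sum (5), then apply (4) and (3):

$$2500\,\sigma\mathcal X\le68\,\mathcal D+32\,\sigma\mathcal X\le816\,\sigma\Pi+848\,\sigma\mathcal X .$$

Hence $\mathcal X\le\Pi/2$. Proposition 1(a), applied with all parties, gives $\Pi\le\Delta+\mathcal X$. Therefore $\Pi\le2\Delta$ and $\mathcal X\le\Delta$.

Since $\Lambda/e\le\sigma$, Proposition 1(c) yields $\sum_{s<S}\mathbb E\,\mathcal G(\hat W^s)\le30\sigma\Delta$. Finally, $S\ge T/(4q)$ and $\sigma q\le\sigma+51\sigma\sqrt{N\chi}/K+\Lambda/(pE)$. ∎

## A.4 Proof of Proposition 2

Each $\phi_k$ is now $\sigma$-strongly convex, so a gradient step satisfies

$$\phi_k(w_{k,i+1})-\phi_k(w_k^*)\le\frac L2|w_{k,i}-w_k^*|^2-\frac\Lambda2|w_{k,i+1}-w_k^*|^2 .$$

Let $\kappa=L/\Lambda$ and $\gamma_k=\sigma/(1-\kappa^{E_k})$. Bernoulli's inequality gives $\gamma_k\le\sigma+L/E_k$. Multiply the display by $\kappa^{E_k-1-i}$, sum over $i<E_k$, and use that $\phi_k$ decreases along the iterates. For $w_k^+=w_{k,E_k}$ this gives

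$$\phi_k(w_k^+)-\phi_k(w_k^*)\le\frac{\gamma_k-\sigma}2|w_k-w_k^*|^2-\frac{\gamma_k}2|w_k^+-w_k^*|^2 .$$

Put $\mathcal V(W)=\frac1{2N}\sum_k\gamma_k|w_k-w_k^*|^2$. Averaging over $k$ and using convexity of $G$, we get

$$F(W)-F(W^*)\le\frac1N\sum_k[\phi_k(w_k)-\phi_k(w_k^+)]+\mathcal V(W)-\mathcal V(W^+).$$

By (1), one sampled round lowers $F+\mathcal V$ in expectation by at least $p$ times the right side. Sum over rounds and use that $F(W^t)$ is non-increasing. ∎

## A.5 Proof of Theorem 3

We construct an instance for each of the three terms of $\mathcal R$. This suffices because the largest term is at least $\mathcal R/3$.

For an output $W$, write $z=\mathcal A(W)$, $y_k=Y_k(W)$ and $r_k=\nabla f_k(w_k)+y_k$. Thus $N\mathcal G=\sum_k|r_k|^2$. Every regularizer in Table 1 has the following properties:

$$\nabla\psi(v)_i=\alpha_iv_i\ \text{ for some }\alpha_i\in(0,\sigma],\qquad\nabla\psi(v)=\sigma v\ \text{ if }|\nabla\psi(v)|<\sigma\delta.\tag{6}$$

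In the coordinate-wise family, the second property holds for each coordinate separately.

### Step 1: Chains with hidden signs

Split $d=JR$ coordinates into blocks $B_1,\dots,B_J$ of size $R$, and draw $u\in\{\pm1\}^d$ uniformly. We describe the losses in coordinates that have been multiplied by $u$. The algorithm works in the original coordinates and is not told $u$. This change of coordinates preserves $\psi$.

Fix smooth non-decreasing functions $\omega$ and $\Gamma$. Let $\omega$ be odd and equal to $1$ on $[1/2,\infty)$. Let $\Gamma$ equal $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Define

$$\mu_j(x)=\frac1R\sum_{i\in B_j}\omega(x_i),\qquad a_j=\Gamma(\mu_j),\qquad a_0=1 .$$

If $a_J(x)=0$, call the least $j$ with $a_j(x)<1$ the *frontier* of $x$. Then $a_{j-1}(x)=1$ and $\mu_j(x)<3/4$, so

$$I(x):=\{i\in B_j:x_i<1/2\}\quad\text{has more than }R/8\text{ elements.}\tag{7}$$

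All our chains have the form

$$g_k(x)=\sum_iV(x_i)-\sum_{j=1}^Ja_{j-1}(x)P_{k,j}(x).\tag{8}$$

Here $V$ is even and $1$-smooth. The link $P_{k,j}$ depends only on $B_j$, and its value, gradient and Hessian have norms at most $CR$, $C\sqrt R$ and $C$.

We have $0\le\partial_ia_j\le C/R$, and the Hessian of $a_j$ has norm at most $C/R$. The second sum in (8) therefore has a block-tridiagonal Hessian with bounded blocks. So $g_k$ is $C_1$-smooth for a universal $C_1\ge1$. The same holds for the truncation $g_k^{(j)}$ that keeps only the links $1,\dots,j$.

We will assign a *level* to every query of a chain. In the *truncated run*, a query of level $j$ is answered using $g_k^{(j)}$. The assignment is *valid* if, in that run, the earlier answers that can influence a query of level $j$ involve at most a quarter of the signs of $B_j$ and no sign of a later block. This set of signs must be determined by the sampling, the party, the round and $j$.

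**Lemma 1.** *Suppose the assignment is valid and, with probability at least $3/4$, all levels in the true run are below $J$. If $R$ is large enough in terms of $J,N,T$ and the $E_k$, then with probability at least $1/2$ the output satisfies $a_J(w_1)=a_J(z)=0$.*

*Proof.* Call $x$ *$j$-quiet* if $\mu_l(x)<1/2$ for every $l\ge j$. Near such a point, $g_k=g_k^{(j)}$.

In the truncated run, stop a party before it makes a query of level at least $J$ or exceeds $Z=16pT\sum_kE_k$ queries. Condition on the sampling, the algorithm's random choices, and the signs that can influence a given query of level $j$. The query is then fixed in the original coordinates, and the other signs are independent and uniform.

For $l\ge j$, the known signs contribute at most $1/4$ to $\mu_l$. Since $\omega$ is odd and bounded by $1$, Hoeffding's inequality shows that the query fails to be $j$-quiet with probability at most $J\exp(-R/32)$. The same bound applies to the final points $w_1$ and $z$ with $j=J$.

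The number of choices of party, round, position in the round and level is bounded independently of $R$. For large $R$, all these points are therefore quiet with probability at least $7/8$. On that event, the two runs agree until a party is stopped.

By Markov's inequality, the true run exceeds $Z$ queries with probability at most $1/8$. It reaches level $J$ with probability at most $1/4$. A union bound completes the proof. ∎

**Rescaling.** Each construction below has $J\ge pT$, a gap at most some $\Delta'$, and $\mathcal G\ge\varepsilon^2$ on the event of Lemma 1. Let $\lambda^2=\Delta/\Delta'$, and carry out the construction with threshold $\delta'=\delta/\lambda$. The losses $\lambda^2f_k(\cdot/\lambda)$ and the starting point $\lambda W^0$ then form an instance with threshold $\delta$, the same smoothness, and gap at most $\Delta$. For some fixed $u$, this instance has

$$\mathbb E\,\mathcal G\ge\frac{\varepsilon^2}{2\Delta'}\,\Delta .\tag{9}$$

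In Steps 3–5, $\Delta'$ does not depend on $\delta'$ and may be taken at least $\sigma JR/N$. The hypothesis on $T$ then ensures that $J\ge\sqrt N$ and $\delta'\ge C_2N\sqrt R$, with $C_2$ as large a universal constant as needed. From now on we write $\delta$ for $\delta'$.

### Step 2: The straggler term

Let $V(x)=\frac12(|x|-2)_+^2$. Fix a smooth, non-negative, non-decreasing $\Phi$ that is constant outside $[-4,2]$ and has $\Phi'=1$ on $[-3,1]$. If party $k$ *owns* link $j$, set $P_{k,j}=\sum_{i\in B_j}\Phi(x_i)$. Otherwise set $P_{k,j}=0$. Formula (8) gives three properties:

- **(i)** $\partial_ig_k(x)\le0$ when $x_i\le2$, and $\partial_ig_k(x)\ge0$ when $x_i\ge2$.
- **(ii)** If $k$ owns the frontier link of $x$, then $\partial_ig_k(x)\le-1$ for all $i\in I(x)$.
- **(iii)** $g_k(0)-\inf g_k\le CJR$.

Let party 1 be a slowest party and let it own every link. Take $\ell=L/C_1$, $f_1=\ell g_1$, and $f_k=\frac L2|w|^2$ for $k>1$. Set $W^0=0$ and $c_0=1/(3C_1)$. The gap is at most $\Delta'=C\ell JR/N$.

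Give level $j$ to the $j$-th query of party 1. This assignment is valid, and by Markov's inequality Lemma 1 applies with $J=\lceil8pET\rceil+1$.

Suppose $a_J(w_1)=0$, and let $i\in I(w_1)$. If $y_{1,i}\le\ell/2$, then $r_{1,i}\le-\ell/2$ by (ii). Otherwise (6) gives $w_{1,i}-z_i>\ell/(2\sigma)\ge3/2$, so $z_i<-1$. Since $\sum_ky_k=0$, some $k>1$ has $y_{k,i}<0$. For that party $w_{k,i}<z_i$, and hence $r_{k,i}<-L$.

By (7), $N\mathcal G\ge\ell^2R/32$. Now (9) gives the lower bound $cL\Delta/(pET)$.

### Step 3: The first term

Call the parties $1,\dots,n$ *active*, where $n\ge2$. Use the chain of Step 2, and let active party $k$ own the links $j\equiv k\pmod2$. Set $f_k=\ell g_k$ with $\ell=\sigma/(12C_1)$, and $w_k^0=0$.

In a given round, or in the closing step, let $j-1$ be the number of earlier rounds that contained an active party. Give the queries of party $k$ whichever of the levels $j,j+1$ it does not own. Their answers involve only blocks below that level, and answers from earlier rounds involve only blocks below $j$. So the assignment is valid. By Markov's inequality, Lemma 1 applies with $J=\lceil4\min\{1,np\}T\rceil+3$.

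We claim that, whatever the losses of the other parties, $a_J(z)=0$ implies

$$\eta:=\Big(\frac1n\sum_{k\le n}|r_k|^2\Big)^{1/2}+\Big|\frac1n\sum_{k\le n}y_k\Big|\ \ge\ c\sigma\sqrt R.\tag{10}$$

To prove this, assume $\eta\le\sigma\sqrt R$ and fix a coordinate $i$.

Suppose first that $z_i\le2$. Then every active party has $\partial_if_k(w_k)\le|r_{k,i}|$. Indeed, either $w_{k,i}\le2$ and (i) applies, or $w_{k,i}>z_i$ and $y_{k,i}\ge0$. If $z_i\ge2$, the same argument gives $-\partial_if_k(w_k)\le|r_{k,i}|$. Using $|x|=2x_+-x$, we get in both cases

$$\sum_{k\le n}|\partial_if_k(w_k)|\le3\sum_{k\le n}|r_{k,i}|+\Big|\sum_{k\le n}y_{k,i}\Big| .$$

It follows that $|y_k|\le4n\eta<\sigma\delta$. By (6), $y_k=\sigma(w_k-z)$ for all active $k$.

Let $M=\max_{k\le n}|\nabla f_k(z)|$. By (ii) and (7), $M\ge\ell\sqrt{R/8}$. Smoothness gives

$$|\nabla f_k(w_k)-\nabla f_k(z)|\le\frac{|y_k|}{12}\le\frac{|r_k|+|\nabla f_k(w_k)|}{12},$$

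so the left side is at most $(|r_k|+M)/11$. By (i), the vectors $\nabla f_k(z)$ have the same sign in each coordinate. Each parity class contains at least $n/3$ active parties. Consequently

$$\eta\ge\Big|\frac1n\sum_{k\le n}\nabla f_k(w_k)\Big|\ge\frac M3-\frac{\eta+M}{11}.$$

Thus $\eta\ge2M/9$, which proves (10).

Now take $n=N$. Then $\mathcal G=\eta^2$, and the gap is at most $C\sigma JR$. So (9) gives the lower bound $c\sigma\Delta/T$.

### Step 4: The middle term for the geometric median

We first define outliers, for use here and in Step 5. Suppose $N-n$ is even. Half of the inactive parties receive the center $o_k=D\mathbf 1$ in the original coordinates, and half receive $-D\mathbf 1$. The number $D$ is chosen last and is large. Set

$$w_k^0=o_k,\qquad f_k(w)=\frac L2|w-o_k|^2-\langle\nabla\psi(o_k),w-o_k\rangle\qquad(k>n).$$

These data reveal nothing about $u$. Let $\tilde m=mL/(m+L)$. Apply strong convexity of $\psi$ at $o_k$, minimize over $w_k$, and use $\sum_{k>n}\nabla\psi(o_k)=0$. For all $W$ and $z$, this gives

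$$\sum_{k>n}\big[f_k(w_k)+\psi(w_k-z)-\psi(o_k)\big]\ge\frac{(N-n)\tilde m}2|z|^2.\tag{11}$$

The left side vanishes at $(W^0,0)$.

For the geometric median, take $n\in\{2,3\}$ with $N-n$ even, and take the active parties of Step 3. Then $J\le CpT$. By (iii) and (11), the gap is at most $C\sigma JR/N$.

Suppose $a_J(z)=0$ and $N\mathcal G\le\sigma^2R$. Below, $O(1)$ denotes a bound that is uniform in such $W$, in $u$ and in $D$. Since $|\nabla\psi|\le\sigma\delta$, all the gradients $\nabla f_k(w_k)$ are $O(1)$. So $w_k=o_k+O(1)$ for outliers. Also $w_k=O(1)$ for active parties, because $V'$ grows linearly while the rest of $\nabla g_k$ is bounded.

The difference $\psi(v)-\sigma\delta|v|$ is bounded. Comparing $z$ with $0$ in the definition of the aggregate therefore gives

$$\sum_k|w_k-z|\le\sum_k|w_k|+O(1).$$

Each pair of opposite outliers contributes at least $2D\sqrt d-O(1)$ to the left side and at most $2D\sqrt d+O(1)$ to the right side. Hence $|w_1-z|=O(1)$, and so $z=O(1)$.

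For large $D$, each outlier has $y_k=\sigma\delta(w_k-z)/|w_k-z|$. Opposite outliers cancel in the limit, so $\sum_{k\le n}y_k=-\sum_{k>n}y_k\to0$ uniformly as $D\to\infty$. For large $D$, (10) then gives $N\mathcal G\ge c\sigma^2R$. Now (9) gives the lower bound $c\sigma\Delta/(pT)$, which is the middle term for $\chi=\infty$.

### Step 5: The middle term for the coordinate-wise family

For $N<8$, Step 3 suffices. Otherwise let $n$ be the least integer that is at least $\min\{N,\max\{8,4N/\chi\}\}$ and has $N-n$ even. Then

$$8\le n\le\min\Big\{N,\frac{10N}{\min\{N,\chi\}}\Big\},\qquad\nu:=\frac{(N-n)\tilde m}n\le\frac\sigma4 .$$

Parties $k>n$ are outliers as in Step 4. Active parties start at $0$.

**The losses.** Take $R$ divisible by $n$, and split each $B_j$ into equal parts $B_{j,1},\dots,B_{j,n}$. Let $\rho(x)=\sqrt n\tanh(x/\sqrt n)$. In (8), use

$$V(x)=\frac1{\sqrt n}\int_0^x\rho,\qquad P_{k,j}(x)=\sqrt n\sum_{i\in B_{j,k}}(2+\rho(x_i)).$$

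The required bounds on $P_{k,j}$ follow from $|\rho|\le\sqrt n$, $\rho'=1-\rho^2/n$ and $|\rho''|\le2/\sqrt n$. Also $|\nabla g_k|_\infty\le C\sqrt n$. The average chain is

$$g(x):=\frac1n\sum_{k\le n}g_k(x)=\frac1{\sqrt n}\sum_j\sum_{i\in B_j}\Big[\int_0^{x_i}\rho-a_{j-1}(x)(2+\rho(x_i))\Big].\tag{12}$$

Let $U(x)=\int_0^x\operatorname{clip}_1$ and $\ell=\sigma/(4C_1)$. For active $k$, define

$$h_k(x)=\ell g_k(x)-\nu\sum_iU(x_i),\qquad f_k(w)=\max_x\Big[h_k(x)-\frac\sigma2|w-x|^2\Big].$$

The term containing $U$ will cancel the pull of the outliers on the aggregate.

The function $h_k$ is $\sigma/2$-smooth. So the maximizer $x_k(w)$ is the unique solution of $x=w+\nabla h_k(x)/\sigma$, and it is $2$-Lipschitz in $w$. Moreover,

$$\nabla f_k(w)=\sigma(x_k(w)-w)=\nabla h_k(x_k(w)).\tag{13}$$

Thus $f_k$ is $\sigma$-smooth, and in particular $L$-smooth.

**The gap.** We have $|\nabla h_k|_\infty\le C\sigma\sqrt n\le\sigma\delta$. For any $w$ and $z$, the point $x=w-\operatorname{clip}_\delta(w-z)$ satisfies

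$$\psi(w-z)\ge\frac\sigma2|w-x|^2+\sigma\delta|x-z|_1 .$$

Using this $x$ in the definition of $f_k$ gives $f_k(w)+\psi(w-z)\ge h_k(z)$.

Since $U(x)\le x^2/2$, the right side of (11) is at least $n\nu\sum_iU(z_i)$. Since $\int_0^x\rho\ge\rho(x)^2/2$, each bracket in (12) is at least $-5/2$. Finally, $f_k(0)\le h_k(0)+|\nabla h_k(0)|^2/\sigma\le\sigma R$. Together with $J\ge\sqrt n$, these facts bound the gap by

$$\Delta'=C\sigma JR\sqrt n/N .$$

**The levels.** Divide the rounds into phases. A phase ends after the first round in which its count of active participations reaches $n/8$. Queries in phase $j$ have level $j$, and the closing step counts as one more round.

A query in phase $j$ can be influenced by fewer than $n/8+1\le n/4$ parts of $B_j$, and by no later block. So the assignment is valid. The expected number of phases completed in $T$ rounds is at most $8pT$, so we take $J=\lceil32pT\rceil+2$.

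Lemma 1 applies with one change. In the truncated run we build $f_k$ from $g_k^{(j)}$, and we test quietness at the maximizer of the truncated problem. In the original coordinates, this point depends only on the same permitted signs. If it is quiet, it also solves the true equation for $x_k(w)$, so the two answers agree.

**The residual.** Suppose $a_J(z)=0$ and $N\mathcal G\le\sigma^2R$. For active $k$, we have $|y_k|_\infty\le\sigma\sqrt R+C\sigma\sqrt n<\sigma\delta$, so $y_k=\sigma(w_k-z)$. By (13), $r_k=\sigma(x_k(w_k)-z)$. Hence

$$\nabla h_k(z)=\nabla f_k(w_k)+r_k',\qquad|r_k'|\le|r_k|/2.\tag{14}$$

For an outlier $k$ and a coordinate $i$, put $t=y_{k,i}-\nabla\psi(o_k)_i$. Writing $\psi(v)=\sum_i\psi_1(v_i)$, we have

$$t=\psi_1'\big(o_{k,i}+(r_{k,i}-t)/L-z_i\big)-\psi_1'(o_{k,i}).$$

For fixed $r_{k,i}$, this equation has a unique solution $t$, which is non-increasing in $z_i$. For $|z_i|\le1$ and large $D$, the solution is $\tilde m(r_{k,i}/L-z_i)$, because $\psi_1'$ has slope $m$ outside $[-\delta,\delta]$. Therefore

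$$t\ge\tilde m\big(r_{k,i}/L-U'(z_i)\big)\qquad\text{whenever }z_i\le1 .$$

Sum (14) over the active parties, and use $\sum_ky_k=0$ and $\sum_{k>n}\nabla\psi(o_k)=0$. The terms containing $U'$ cancel by the choice of $\nu$. We obtain

$$\ell\,\partial_ig(z)\ge\zeta_i\quad\text{whenever }z_i\le1,\qquad\zeta:=\frac1n\Big[\sum_{k\le n}(r_k+r_k')+\frac{\tilde m}L\sum_{k>n}r_k\Big].\tag{15}$$

Since $(N-n)\tilde m^2/L^2=n\nu\tilde m/L^2\le n/4$, the Cauchy–Schwarz inequality gives $|\zeta|^2\le3N\mathcal G/n$.

Let $j$ be the frontier of $z$. Put $A=\sum_{i\in B_{j+1}}(2+\rho(z_i))$, with $A=0$ if $j=J$.

- If $A\ge0$, then (12) gives $\sqrt n\,\partial_ig(z)\le\rho(z_i)-\rho'(z_i)\le-1/4$ for every $i\in I(z)$. By (7) and (15), $|\zeta|^2\ge\ell^2R/(128n)$.
- If $A<0$, consider the indices $i\in B_{j+1}$ with $z_i\le-1/2$. Their values $\rho(z_i)$ sum to at most $-3R/2$, so their squares sum to at least $9R/4$. At these indices $\omega'(z_i)=0$, so $\sqrt n\,\partial_ig(z)\le\rho(z_i)<0$. By (15), $|\zeta|^2\ge\ell^2R/n$.

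In both cases $N\mathcal G\ge c\sigma^2R$. Now (9) gives

$$\mathbb E\,\mathcal G\ge\frac{c\sigma\Delta}{pT\sqrt n}\ge\frac{c\sigma\sqrt{N\min\{N,\chi\}}}K\cdot\frac\Delta T .\qquad∎$$

## A.6 Proof of Corollary 1

Theorem 3 gives the lower bound. If $b\le N$, Theorem 2 and $\sigma\le L$ give the upper bound $C\mathcal R$. Otherwise $N\le50\sqrt{N\min\{N,\chi\}}$, and Theorem 1 gives the upper bound $C\mathcal R$. ∎
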